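\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs,mdframed}
\newcommand{\parhead}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\stair}{\textsc{Staircase}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{Staircase: A ZKP Market Where Bounded Coalitions Cannot Profit at Other Traders' Expense}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Markets for zero-knowledge proofs (ZKPs) are open to anyone, so their users and provers can collude and bid under false names. Ruling out every profitable deviation essentially forces posted prices. Wang et al.\ asked only that a profitable deviation hurt no other participant, but their mechanism does not meet this requirement.

We meet it for coalitions of bounded size. Suppose that values and costs lie in $[0,1]$, missed proofs forfeit collateral, and the auctioneer may issue dummy tasks. For each $M$ we give a deterministic, prior-free, budget-balanced mechanism that is truthful in values and costs. If a coalition's users and capacity units number at most $M$, every bidding strategy that profits it leaves all honest outsiders at least as well off. The coalition may know all bids, make side payments, misreport capacity, and submit any number of fake bids on both sides. When capacities are at most $M$, the traders' total utility is within $50\sqrt{Mk}$ of the optimum, where $k$ is the number of efficient trades.

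This rate is optimal for deterministic mechanisms. For large $n$ and $2\le M\le n$, any deterministic mechanism with these incentive and budget properties and no participation fees or subsidies loses $\Omega(\sqrt{Mn})$ on some market with $n$ users. A randomized one loses $\Omega(M^{2/3}n^{1/3})$. For deterministic uniform-price mechanisms and $M\ge3$, sublinear loss requires dummy tasks.
\end{abstract}

\section{Introduction}

A ZKP market sells proof generation. Users bring tasks, provers bring hardware, and an auction decides who trades and at what prices. Since entry is permissionless, the auction cannot tell whether two bids come from competitors, from partners, or from one party.

Wang et al.~\cite{wang} formalized these markets and listed the properties that a mechanism should have: budget balance, incentive compatibility on both sides, Sybil proofness, and collusion resistance. Their definitions of the last two are unusual. A manipulation counts as an attack only if it profits the manipulators \emph{and} hurts someone else. Their mechanism, $\mathit{Proo}\varphi$, is budget-balanced and incentive compatible, but admits such attacks. They mitigate the attacks by keeping risk-averse attackers uncertain about the other bids, and they leave efficiency for general capacities open.

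The choice of definition matters. If no pair of bidders may profit with side payments, then one bidder's report essentially cannot affect another's payoff~\cite{schummer,gh}, and the market cannot discover prices. This leaves the question of whether a market can discover prices while forbidding only harmful manipulation.

\parhead{This work}
We show that it can, for coalitions of bounded size. Our mechanism, \stair, has every property on the list of~\cite{wang} against such coalitions, even fully informed ones. It loses a vanishing amount of welfare per trade. We also prove that its loss is optimal among deterministic mechanisms, up to a constant factor.

\subsection{ZKP Market Model}

Each user has one task of value $f\in[0,1]$. Each prover has an integer capacity $s$ and a unit cost $p\in[0,1]$, and forfeits $1$ for each proof it misses. We add one ability to the model of~\cite{wang}: the auctioneer may issue \emph{dummy tasks}, such as fresh instances of the circuit, and pay for them out of user fees.

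The \emph{size} of a coalition is its number of users plus its total true capacity. Fake bids do not count toward the size. A mechanism is \emph{$M$-collusion resistant} if no coalition of size at most $M$ can bid so as to raise its joint utility while lowering that of an honest outsider. We write $\OPT$ for the optimal gains from trade and $k$ for the number of efficient trades. The \emph{loss} of a mechanism is $\OPT$ minus the total utility of users and provers, so money kept by the auctioneer counts as lost. Section~\ref{sec:model} gives the full definitions.

\subsection{Our Market Mechanism: Staircase}\label{sec:mech}

\begin{theorem}\label{thm:main}
For every integer $M\ge1$ there is a deterministic, prior-free mechanism with dummy tasks such that:
\begin{enumerate}
\item it is budget-balanced, individually rational, and dominant-strategy truthful in user values and prover costs;
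\item it is $M$-collusion resistant;
\item if every capacity is at most $M$, its loss is at most $50\sqrt{Mk}$.
\end{enumerate}
\end{theorem}

The mechanism charges every served user a price $\beta$ and pays provers a price $\sigma\le\beta$ per task. A deviation that widens the interval $[\sigma,\beta]$ helps nobody, and one that shrinks it hurts nobody. The only danger is a deviation that moves both prices in the same direction.

We therefore place the prices on a staircase, along which only one price moves at a time. The number of dummy tasks falls as the prices climb, and it falls by at least $3M$ at each corner. A coalition can get around a corner only by having many fake bids accepted, which costs more than it gains. The steps become finer as the volume grows.

\begin{mdframed}[frametitle={The \stair{} Mechanism},frametitlealignment=\centering]
\begin{itemize}
\item Collect user bids $f_i$ and prover bids $(s_j,p_j)$. An \emph{outcome} is a tuple $(\beta,\sigma,X,Y)$ of two prices, a set of users and a set of provers. Write $x=|X|$, $y=\sum_{j\in Y}s_j$ and $z=y-x$. The bids \emph{support} the outcome if
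\begin{gather*}
\{i:f_i>\beta\}\subseteq X\subseteq\{i:f_i\ge\beta\},\\
\{j:p_j<\sigma\}\subseteq Y\subseteq\{j:p_j\le\sigma\}.
\end{gather*}
\item For each \emph{step} $\eps\in\{2^{-4},2^{-5},\dots\}$, the staircase $S_\eps$ consists of the pairs $(\beta,\sigma)\in[0,1]^2$ such that $5\eps\le\beta-\sigma\le6\eps$ and at least one of $\beta,\sigma$ is a multiple of $\eps$. For such a pair let $\rho=\beta+\sigma$. Let $\rho^-$ and $\rho^+$ be the nearest multiples of $\eps$ strictly below and strictly above $\rho$.
\item Let $\lambda(x)=6\sqrt{Mx}$. An outcome is \emph{admissible} if it is the empty outcome $(1,0,\emptyset,\emptyset)$, or if for some step $\eps$ we have $(\beta,\sigma)\in S_\eps$, $\eps^2x\ge M$, and
\[
z=\lambda(x)(2-h)\quad\text{for some }h\in[\rho^-+\eps/4,\ \rho^+-\eps/4].
\]
\item Choose a supported admissible outcome with the smallest \emph{spread} $\beta-\sigma$, breaking ties by a fixed rule. Fill the provers in $Y$ with the tasks of $X$ and $z$ dummy tasks. Each user in $X$ pays $\beta$, and each prover $j\in Y$ receives $s_j\sigma$.
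\end{itemize}
\end{mdframed}

\begin{example}
Let $M=4$. Take $1024$ users of value $1$ and $m$ provers of capacity $1$ and cost $0$. The only available step is $\eps=1/16$, and $\lambda(1024)=384$. The prices $(\beta,\sigma)$ are $(6\eps,\eps)$ for $m=1606$, $(7\eps,\eps)$ for $1595\le m\le1605$, and $(7\eps,2\eps)$ for $m=1594$.

At $m=1595$, three provers can raise their joint utility from $3\eps$ to $4\eps$ by withdrawing one bid. This helps every other prover and leaves the users' price unchanged. Raising both prices from $m=1606$ would take twelve withdrawals.
\end{example}

The overhead is large in this small market. In general, serving $x$ users takes at most $12\sqrt{Mx}$ dummy tasks.

\subsection{The Cost of Collusion Resistance}

Without collusion resistance, expected loss at most $1$ is attainable for unit capacities~\cite{sbba}. With it, the loss is polynomial in the market size, already for pairs. Call a mechanism \emph{normalized} if a truthful user of value $0$ and a truthful prover of cost $1$ always have utility $0$. This excludes participation fees and subsidies, and \stair{} satisfies it.

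\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $2\le M\le n$. Consider any normalized, budget-balanced, $M$-collusion resistant mechanism that is truthful in values and costs. On some market with $n$ users and $n$ unit-capacity provers, its loss is at least
\begin{enumerate}
\item $c\sqrt{Mn}$, if it is deterministic;
\item $cM^{2/3}n^{1/3}$, if it is randomized and all quantities are taken in expectation.
\end{enumerate}
\end{theorem}

The theorem allows personalized prices and non-anonymous rules. Together with Theorem~\ref{thm:main}, it shows that the optimal deterministic loss is $\Theta(\sqrt{Mn})$ when capacities are at most $M$. It also shows that loss $o(n)$ is attainable, with or without randomization, exactly when $M=o(n)$.

Our last result concerns \emph{uniform-price} mechanisms. These are deterministic, select a supported outcome with $y\ge x$, and trade at its two prices. \stair{} and $\mathit{Proo}\varphi$ are of this kind.

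\begin{theorem}\label{thm:uniform}
Let $3\le M\le n$. Consider any uniform-price, budget-balanced, $M$-collusion resistant mechanism that is truthful in values and costs. On some market with $n$ users and unit-capacity provers it loses at least $\sqrt{Mn}/32$, even if the auctioneer's surplus counts as welfare. If it never issues dummy tasks, then it serves nobody on some such market with $\OPT\ge n/8$.
\end{theorem}

\section{Related Work}

\parhead{ZKP markets}
The model and the notion of collusion resistance are due to Wang et al.~\cite{wang}. In their example of capacity misreporting, one prover profitably moves $(\beta,\sigma)$ from $(9,1)$ to $(10,10)$. This is the kind of move that \stair{} prevents. Later work on prover markets studies one-sided procurement~\cite{bnw,gnr}.

\parhead{Double auctions}
Trade reduction~\cite{mcafee} gives up one trade and is weakly group-strategyproof~\cite{dtr}, a guarantee that excludes side payments. It may leave almost all gains with the auctioneer, which SBBA~\cite{sbba} avoids. Our welfare measure is the ``market gain from trade'' of~\cite{sbba}.

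The threshold price protocol of Yokoo et al.~\cite{tpd} resists false names by fixing one price in advance and running an auction on the long side. A single edge of our staircase borrows this structure. Our dummy tasks are related to Chu's padding method~\cite{chu}, which adds phantom demand to create a budget surplus. Our padding is actually executed, and it decreases with the price. Table~\ref{tab} compares the guarantees.

\begin{table}[t]
\centering\footnotesize
\caption{Worst-case loss in the traders' total utility, with unit capacities.}\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Mechanism}&\textbf{Protection beyond truthfulness}&\textbf{Loss}\\\midrule
Trade reduction&coalitions without side payments&$\Theta(k)$\\
SBBA&none claimed&$\le1$ in expectation\\
Threshold price&false names&$\Theta(k)$\\
$\mathit{Proo}\varphi$&uninformed, risk-averse attackers&$\Theta(k)$\\
\stair&$M$-collusion resistance&$O(\sqrt{Mk})$\\
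\bottomrule
\end{tabular}
\end{table}

\parhead{Collusion with side payments}
Schummer~\cite{schummer} and Goldberg and Hartline~\cite{gh} proved the impossibility results mentioned above. Strong impossibilities also hold for transaction fee mechanisms~\cite{cs,crs,gy}. Known relaxations tolerate a small failure probability~\cite{gh} or a small gain~\cite{mt}, assume a prior~\cite{ck}, or require the collusion itself to be incentive compatible~\cite{fgr}.

Goldberg and Hartline round a statistic at random, so that a small coalition is unlikely to reach a rounding boundary. We also round, but we arrange that crossing a boundary for profit is harmless. Our deterministic lower bound uses an observation behind~\cite{schummer,gh}: a bidder at its threshold can change the outcome at no cost to itself. We know of no earlier prior-free, asymptotically efficient double auction that is collusion resistant in the sense of~\cite{wang}.

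\section{Model}\label{sec:model}

\subsection{ZKP Market}

\parhead{Roles}
We consider one round, and call users and provers \emph{traders}. Values, costs and the corresponding bids lie in $[0,1]$, so the unit of money is the refund limit of~\cite{wang}. A mechanism serves $x$ user tasks, assigns $y\ge x$ tasks to provers within their reported capacities, and sets payments. The extra $y-x$ tasks are dummies, and cost as much to prove as any other task.

A prover that misses a proof forfeits collateral $1$ to the task's owner, who is then at least as well off as if served. As in~\cite{wang}, the auctioneer is trusted and has no utility.

\parhead{Utilities and welfare}
A user's utility is its value, if served, minus its payment. A prover's utility is its payment minus $p$ for each assigned task. Let $f_1\ge f_2\ge\cdots$ be the values. Let $c_1\le c_2\le\cdots$ list each cost $p_j$ with multiplicity $s_j$. Let $k$ be the number of indices with $f_i>c_i$, so that $\OPT=\sum_{i\le k}(f_i-c_i)$. The loss is $\OPT-W$, where $W$ is the traders' total utility under truthful bidding.

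\subsection{Threat Model}

A coalition $K$ consists of $M_u$ users and of provers with total capacity $M_p$. Its size is $M_u+M_p$. It knows all other bids, and may replace its own with any finite collection of user and prover bids.

Suppose that its user bids win $x_K$ tasks and its prover bids are assigned $y_K$ tasks. We let it cancel any number $t$ of these against each other, with $0\le t\le\min(x_K,y_K)$. Cancellation covers self-assigned tasks whose proofs are already known, and collateral that the coalition forfeits to itself. Its utility is
\[
V(x_K-t)-C(y_K-t)+(\text{payments received})-(\text{payments made}).
\]
Here $V(\ell)$ is the sum of its $\ell$ largest values, padded with zeros, and $C(\ell)$ is the sum of its $\ell$ smallest unit costs, padded with ones. Thus a fake task is worthless, and an uncancelled task beyond the true capacity costs the collateral.

A deviation is \emph{profitable} if this utility exceeds the sum of the members' utilities under truthful bidding. As in~\cite{wang}, trade outside the mechanism is not modeled.

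\subsection{Desiderata}

A mechanism is \emph{budget-balanced} (BB) if user payments cover prover payments. It is \emph{UDSIC} if bidding its value is a dominant strategy for each user among single bids. It is \emph{PDSIC} if the same holds for each prover's cost, at its true capacity. ``Truthful in values and costs'' means UDSIC and PDSIC. It is \emph{individually rational} if truthful traders have nonnegative utility.

\begin{definition}[$M$-collusion resistance]\label{def:cr}
A mechanism is $M$-collusion resistant if, for every coalition of size at most $M$ and all bids of the others, no profitable deviation lowers the utility of any truthful trader outside the coalition.
\end{definition}

For a coalition consisting of one prover, Definition~\ref{def:cr} gives the user and prover Sybil proofness of~\cite{wang}, and also covers misreported capacity. For larger coalitions it gives their user and prover collusion resistance. In each case the guarantee is for size at most $M$.

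\section{Core Mechanism of Staircase}

This section proves parts 1 and 3 of Theorem~\ref{thm:main}. The staircase $S_\eps$ is the path
\[
(5\eps,0)\to(6\eps,0)\to(6\eps,\eps)\to(7\eps,\eps)\to\cdots\to(1,1-5\eps).
\]
On each edge one price rises and the other is fixed. The corners, including the two ends, are the points at which $\rho$ is a multiple of $\eps$. Since $2\sigma+5\eps\le\rho\le2-5\eps$, every nonempty admissible outcome satisfies
\begin{equation}\label{eq:basic}
|h-\rho|\le 3\eps/4,\qquad 2\sigma<h<2,\qquad \lambda(x)\eps\ge6M.
\end{equation}
In particular $z>0$, so the outcome is feasible.

\parhead{The mechanism is well defined}
The empty outcome is always supported. Any other admissible outcome has $\eps^2\ge M/n$, where $n$ is the number of user bids. So there are finitely many choices of $(X,Y,\eps)$, and each determines $h$. The interval allowed for $h$ is constant inside an edge, and the interval at a corner contains those of the adjacent edges. Hence the supported admissible prices for $(X,Y,\eps)$ form a compact set, and the smallest spread is attained.

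\parhead{Separation}
All incentive properties follow from the next lemma. It says that raising both prices requires either many fewer dummy tasks or many more served tasks.

\begin{lemma}\label{lem:sep}
Take two admissible outcomes, the second written with primes, such that $\beta<\beta'$ and $\sigma<\sigma'$. Then at least one of the following holds:
\begin{enumerate}
\item[(a)] $z-z'\ge2M$;
\item[(b)] $x'-x>M$ and $(x'-x-M)(\beta'-\sigma')\ge M(\sigma'-\sigma)$.
\end{enumerate}
The two outcomes need not come from the same bids.
\end{lemma}

\begin{proof}
Neither outcome is empty, since $\beta<1$ and $\sigma'>0$. Let $\bar\eps=\max(\eps,\eps')$ and $\Delta=h'-h$. We first show that $\Delta\ge\bar\eps/2$.

\textbf{Case 1: $\eps=\eps'$.} Both prices differ, so a corner lies strictly between the two points. Thus $\rho^+\le(\rho')^-$, which gives $\Delta\ge\eps/2$.

\textbf{Case 2: $\eps\ne\eps'$.} The smaller step is at most $\bar\eps/2$, so the spreads differ by at least $5\bar\eps-3\bar\eps=2\bar\eps$. Since both prices rise,
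\[
\rho'-\rho\ge|(\beta'-\beta)-(\sigma'-\sigma)|\ge2\bar\eps.
\]
By \eqref{eq:basic}, $\Delta\ge2\bar\eps-3\bar\eps/2=\bar\eps/2$.

Using \eqref{eq:basic} again, we obtain
\[
\lambda(x)\Delta\ge3M,\qquad \sigma'-\sigma\le\rho'-\rho\le\Delta+3\bar\eps/2\le4\Delta.
\]
Suppose that (a) fails. Since $z-z'=\lambda(x)\Delta-(\lambda(x')-\lambda(x))(2-h')$, we have
\[
(\lambda(x')-\lambda(x))(2-h')>\lambda(x)\Delta-2M\ge\lambda(x)\Delta/3.
\]
As $0<2-h'<2$, this gives $\sqrt{x'}-\sqrt x>\Delta\sqrt x/6$. Multiplying by $\sqrt{x'}+\sqrt x$,
\[
x'-x>\Delta\sqrt{xx'}/6+\Delta x/6.
\]
The last term is at least $\eps x/12\ge M/(12\eps)>M$. Also $\beta'-\sigma'\ge5\eps'\ge5\sqrt{M/x'}$ and $\sqrt{Mx}\ge M/\eps\ge16M$. Therefore
\[
(x'-x-M)(\beta'-\sigma')\ge\tfrac56\Delta\sqrt{Mx}\ge4M\Delta\ge M(\sigma'-\sigma),
\]
and (b) holds. \qed
\end{proof}

\begin{lemma}\label{lem:best}
Among all supported admissible outcomes, the chosen one has both the lowest $\beta$ and the highest $\sigma$.
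\end{lemma}

\begin{proof}
If two of these outcomes had $\beta<\beta'$ and $\sigma<\sigma'$, support would give $x'\le x$ and $y'\ge y$. This contradicts both alternatives of Lemma~\ref{lem:sep}. So the intervals $[\sigma,\beta]$ are nested, and the shortest lies inside all the others. \qed
\end{proof}

\parhead{Budget balance}
The spread pays for the dummy tasks.

\begin{proposition}
\stair{} is BB.
\end{proposition}

\begin{proof}
The empty outcome involves no payments. Otherwise, \eqref{eq:basic} gives
\[
\sigma z\le2\sigma(1-\sigma)\lambda(x)\le3\sqrt{Mx}\le3\eps x\le(\beta-\sigma)x.
\]
Hence $\sigma y\le\beta x$. \qed
\end{proof}

\parhead{Incentive compatibility}
Write $u_+=\max(u,0)$. Because the outcome is supported, a truthful user obtains $(f-\beta)_+$ and a truthful prover obtains $s(\sigma-p)_+$. So \stair{} is individually rational and normalized.

\begin{proposition}
\stair{} is UDSIC and PDSIC.
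\end{proposition}

\begin{proof}
Suppose that a user of value $f$ misreports and obtains positive utility. It is then served at a price $\beta'<f$. The resulting outcome is also supported when the user bids $f$. By Lemma~\ref{lem:best}, the truthful price satisfies $\beta\le\beta'$, so truthful bidding yields at least $f-\beta'$.

Likewise, suppose that a prover misreports its cost and is selected at a price $\sigma'>p$. That outcome remains supported and admissible under its true cost, so the truthful price satisfies $\sigma\ge\sigma'$. \qed
\end{proof}

\parhead{Efficiency}
A market with enough profitable trades supports a narrow spread. We prove this in Appendix~\ref{app:exist} by walking up one staircase.

\begin{lemma}\label{lem:exist}
Suppose that every capacity is at most $M$ and that $f_q-c_q>25\sqrt{M/q}$ for some $q\ge1$. Then the chosen outcome has spread at most $17\sqrt{M/q}$.
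\end{lemma}

\begin{proposition}
If every capacity is at most $M$, then $W\ge\OPT-50\sqrt{Mk}$.
\end{proposition}

\begin{proof}
Let $q\le k$ be the largest index satisfying the hypothesis of Lemma~\ref{lem:exist}, or $0$ if there is none. Then
\[
W\ge\sum_{i\le q}\big((f_i-\beta)+(\sigma-c_i)\big)\ge\sum_{i\le q}(f_i-c_i)-17\sqrt{Mq}.
\]
The other efficient trades are worth at most
\[
\sum_{q<i\le k}25\sqrt{M/i}\le50\sqrt{Mk}-50\sqrt{Mq}.
\]
Adding the two shortfalls proves the claim. \qed
\end{proof}

\section{Sybil Attacks and Collusion}

We now prove part 2 of Theorem~\ref{thm:main}. One argument covers misreported capacities, fake users, fake provers, and coalitions that span both sides.

\begin{proposition}\label{prop:cr}
Fix arbitrary bids outside a coalition $K$ of size at most $M$. Let $(\beta,\sigma)$ be the prices when $K$ is truthful, and $(\beta',\sigma')$ the prices after a profitable deviation. Then $\beta'\le\beta$ and $\sigma'\ge\sigma$. Consequently \stair{} is $M$-collusion resistant. Moreover, $K$ gains at most $M(\beta-\sigma)$.
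\end{proposition}

\begin{proof}
Primes refer to the deviation. The truthful utility of $K$ is
\[
U(\beta,\sigma)=\sum_{\text{users }i\in K}(f_i-\beta)_++\sum_{\text{provers }j\in K}s_j(\sigma-p_j)_+.
\]
If it deviates and cancels $t$ pairs, its utility is at most $U(\beta',\sigma')-\Pi$, where
\[
\Pi=(\beta'-\sigma')\,t+\beta'(x'_K-t-M_u)_++(1-\sigma')(y'_K-t-M_p)_+.
\]
The three terms are nonnegative. They are the costs of cancelled pairs, worthless tasks, and missed proofs. If $\beta'\ge\beta$ and $\sigma'\le\sigma$, then $U$ does not increase and the deviation is not profitable. It remains to exclude two cases.

\textbf{Case 1: $\beta'>\beta$ and $\sigma'>\sigma$.} Here $U$ rises by at most $M(\sigma'-\sigma)$. By support, the deviation can only remove outside users from $X$ and add outside provers to $Y$. Hence
\[
x'_K-x_K\ge x'-x,\qquad y'_K-y_K\le y'-y.
\]
Apply Lemma~\ref{lem:sep}. Under alternative (a),
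\[
x'_K-t\ge x'_K-y'_K\ge x_K-y_K+z-z'\ge2M-M_p.
\]
So $x'_K-t-M_u\ge M$ and $\Pi\ge M\beta'\ge M(\sigma'-\sigma)$. Under alternative (b), the first two terms of $\Pi$ give
\[
\Pi\ge(\beta'-\sigma')(x'_K-M_u)\ge(\beta'-\sigma')(x'-x-M)\ge M(\sigma'-\sigma).
\]
In both alternatives the deviation is not profitable.

\textbf{Case 2: $\beta'<\beta$ and $\sigma'<\sigma$.} Here $U$ rises by at most $M(\beta-\beta')$. Support now gives
\[
x-x'\le x_K-x'_K\le M,\qquad y'_K-y_K\ge y'-y.
\]
Apply Lemma~\ref{lem:sep} with the two outcomes exchanged. The first inequality rules out (b), so $z'-z\ge2M$. Therefore
\[
y'_K-t\ge y'_K-x'_K\ge y_K-x_K+z'-z\ge2M-M_u.
\]
So $y'_K-t-M_p\ge M$ and $\Pi\ge M(1-\sigma')\ge M(\beta-\beta')$. Again the deviation is not profitable.

A profitable deviation thus satisfies $\sigma\le\sigma'\le\beta'\le\beta$. Every truthful outsider faces a weakly better price, and $U$ rises by at most $M(\beta-\sigma)$. \qed
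\end{proof}

\begin{remark}
The outside bids in Proposition~\ref{prop:cr} are arbitrary, so it can be applied repeatedly. Suppose that any number of disjoint coalitions of size at most $M$ deviate one after another, each profitably given the current bids. Then every trader who stays truthful ends at least as well off as in the fully truthful market.
\end{remark}

\section{Lower Bounds}

We prove Theorem~\ref{thm:lower} here and Theorem~\ref{thm:uniform} in Appendix~\ref{app:uniform}. The proof below uses only deviations in which each member submits one bid and keeps its own allocation.

The idea is as follows. When the loss is small, the traders' total utility is nearly fixed, so a large gain for some outsiders implies harm to others. Collusion resistance then limits how far a small batch of bids can move prices. Prices that move so slowly cannot ration a modest shortage correctly.

\subsection{Setup}

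Fix a mechanism as in Theorem~\ref{thm:lower}, with $n$ users and $n$ unit-capacity provers. The \emph{strength} of a user is $f$ and that of a prover is $1-p$. For a profile $\phi$ of reported strengths, let $x_i(\phi)$ be the probability that $i$ trades.

By Myerson's lemma~\cite{myerson} and normalization, $x_i(\cdot,\phi_{-i})$ is nondecreasing, and the truthful utility at strength $\theta$ is $\int_0^\theta x_i(u,\phi_{-i})\,du$. Let $a_i(\phi)\in[0,1]$ be this utility at $\theta=1$. It does not depend on $\phi_i$, and monotonicity gives
\begin{equation}\label{eq:win}
x_i(3/4,\phi_{-i})\ge a_i(\phi)-1/4.
\end{equation}
In a deterministic mechanism, $i$ faces the threshold $1-a_i(\phi)$. Its utility at the reports $\phi$, when its true strength is $\theta$, is then
\begin{equation}\label{eq:det}
x_i(\phi)\,\big(\theta-1+a_i(\phi)\big).
\end{equation}

Let $w$ be the supremum of the loss over all profiles. Fix an integer $r$ with $1\le r\le n/8$, assume $w\le r$, and put $\delta=2r/n$. For a set $A$ of traders, let $d_A(\phi,\phi')$ be the average of $|a_i(\phi')-a_i(\phi)|$ over $i\notin A$.

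\subsection{Prices Move Slowly}

\begin{lemma}\label{lem:two}
Let $B\subseteq A$ with $|A|\le r$ and $|B|=m<M$. Let $\phi,\phi'$ agree outside $B$ and equal $1$ outside $A$. Let $\kappa(\phi,\phi')$ be the joint utility that $B$ gives up by reporting $\phi'$ when the true profile is $\phi$. Then
\[
d_A(\phi,\phi')\le\delta+\frac{2\,\kappa(\phi,\phi')_+}{M-m}.
\]
\end{lemma}

\begin{proof}
At either profile $\OPT\ge n-r$, and the traders in $A$ obtain between $0$ and $r$ in total. Budget balance gives $W\le n$. Hence $\sum_{i\notin A}a_i$ lies in $[n-3r,n]$ at both profiles. Put $\Delta_i=a_i(\phi')-a_i(\phi)$ for $i\notin A$. The average of the $\Delta_i$ has absolute value at most $3r/(2n-r)\le\delta$. If no $\Delta_i$ is negative, we are done.

Otherwise, take $M-m$ traders with the largest $\Delta_i$, and let $R$ consist of those among them with $\Delta_i>0$. The coalition $B\cup R$ has size at most $M$, and it harms an outsider when $B$ reports $\phi'$. So this deviation is not profitable, that is, $\sum_{i\in R}\Delta_i\le\kappa(\phi,\phi')$. The average of $(\Delta_i)_+$ is therefore at most $\kappa(\phi,\phi')/(M-m)$. Finally, use $|\Delta_i|=2(\Delta_i)_+-\Delta_i$. \qed
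\end{proof}

Fix a target strength $g_i\in[0,1]$ for each trader. Let $\phi^A$ be the profile that equals $g_i$ for $i\in A$ and $1$ elsewhere. Define
\[
(b,\eta)=\begin{cases}
\big(\max(1,\lfloor M/5\rfloor),\ 8\delta\big)&\text{for a deterministic mechanism},\\
\big(\lfloor M/2\rfloor,\ 8\sqrt\delta\big)&\text{for a randomized mechanism}.
\end{cases}
\]

\begin{lemma}\label{lem:batch}
Let $1\le m\le b$ and $|A|+m\le r$. If $B$ is a uniformly random set of $m$ traders outside $A$, then $\E\,d_{A\cup B}(\phi^A,\phi^{A\cup B})\le\eta$.
\end{lemma}

\begin{proof}
Write $\phi=\phi^A$.

\textbf{Case 1: deterministic mechanisms.} Let $\psi^B$ be obtained from $\phi$ by giving each $i\in B$ its threshold strength $1-a_i(\phi)$. For a uniformly random $B$ of size $m$, set
\[
T_m=\E\,d_{A\cup B}(\phi,\psi^B),\qquad G_m=\E\,d_{A\cup B}(\phi,\phi^{A\cup B}),
\]
so that $T_0=G_0=0$. Suppose that the true profile is $\psi^B$. By \eqref{eq:det}, a member $i\in B$ has utility $x_i(\chi)(a_i(\chi)-a_i(\phi))$ at any reports $\chi$. Thus
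\[
\kappa(\psi^B,\chi)_+\le\sum_{i\in B}\Big(|a_i(\psi^B)-a_i(\phi)|+|a_i(\chi)-a_i(\phi)|\Big).
\]
Since $a_i$ ignores $i$'s own report, we may replace $B$ by $B\setminus\{i\}$ in $a_i(\psi^B)$ and $a_i(\phi^{A\cup B})$. For a uniform $i\in B$, the set $B\setminus\{i\}$ is a uniform $(m-1)$-set and $i$ is uniform among the remaining traders outside $A$. Hence
\[
\E\,\kappa(\psi^B,\phi)_+\le mT_{m-1},\qquad
\E\,\kappa(\psi^B,\phi^{A\cup B})_+\le m(T_{m-1}+G_{m-1}).
\]
For $m=1$ both bounds are zero. For $2\le m\le b$ we have $2m/(M-m)\le1/2$. Lemma~\ref{lem:two} and the triangle inequality now give
\[
T_m\le\delta+T_{m-1}/2,\qquad G_m\le T_m+\delta+(T_{m-1}+G_{m-1})/2.
\]
By induction, $T_m\le2\delta$ and $G_m\le8\delta$.

\textbf{Case 2: randomized mechanisms.} We prove the bound for every $B$. For $u\in[0,1]$, let $\chi^u$ be obtained from $\phi$ by giving each $i\in B$ the strength $g_i+u(1-g_i)$. So $\chi^0=\phi^{A\cup B}$ and $\chi^1=\phi$. Put $Q(u)=\sum_{i\in B}(1-g_i)x_i(\chi^u)\in[0,m]$. For $u\le v$, the payments cancel in the sum
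\[
\kappa(\chi^u,\chi^v)+\kappa(\chi^v,\chi^u)=(v-u)\big(Q(v)-Q(u)\big).
\]
Apply Lemma~\ref{lem:two} in the direction with the smaller $\kappa$. Since $M-m\ge m$,
\begin{equation}\label{eq:jump}
d_{A\cup B}(\chi^u,\chi^v)\le\delta+(v-u)\big(Q(v)-Q(u)\big)_+/m.
\end{equation}

Let $L=\lceil\delta^{-1/2}\rceil$. Give each grid point $u\in\{0,1/L^2,\dots,1\}$ the label $\lfloor LQ(u)/m\rfloor$. Starting at $0$, alternately \emph{jump} to the last grid point with the current label and \emph{step} to the next grid point, until reaching $1$. No label recurs after it is left, so there are at most $L+1$ jumps and $L$ steps.

The last term of \eqref{eq:jump} is at most $(v-u)/L$ for a jump and at most $1/L^2$ for a step. Summing along the path,
\[
d_{A\cup B}(\chi^0,\chi^1)\le(2L+1)\delta+2/L\le8\sqrt\delta,
\]
because $\delta^{-1/2}\le L\le2\delta^{-1/2}$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

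At the profile $\phi^\emptyset$ we have $\sum_ia_i\ge n-r$. So one side $H$ of the market, users or provers, has $\sum_{i\in H}a_i(\phi^\emptyset)\ge(n-r)/2$. Set $g_i=3/4$ on $H$ and $g_i=0$ on the other side.

Let $D=\E\,|a_i(\phi^{A'})-a_i(\phi^\emptyset)|$, where $A'$ is a uniform set of $r-1$ traders and $i$ is uniform outside it. Build $A'$ in random batches of size at most $b$. Lemma~\ref{lem:batch} and the triangle inequality give $D\le(r/b+1)\eta$. We choose $r$ as follows.
\begin{itemize}
\item For a deterministic mechanism, take $r=\lfloor2^{-10}\sqrt{Mn}\rfloor$. Since $b\ge M/9$,
\[
D\le(9r/M+1)\cdot16r/n\le144\cdot2^{-20}+2^{-6}<1/32.
\]
\item For a randomized mechanism, take $r=\lfloor2^{-18}M^{2/3}n^{1/3}\rfloor$. Since $b\ge M/3$,
\[
D\le(3r/M+1)\cdot12\sqrt{r/n}\le12(3\cdot2^{-27}+2^{-9})<1/32.
\]
\end{itemize}
In both cases $r\le n/8$, and $r\ge2^{14}$ once $n_0$ is large enough. If our assumption $w\le r$ fails, the theorem already holds.

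Now let $A$ be a uniform set of $r$ traders, containing $r_u$ users and $r_p$ provers. Let $Z=\sum_{i\in A\cap H}x_i(\phi^A)$. By \eqref{eq:win}, $x_i(\phi^A)\ge a_i(\phi^{A\setminus\{i\}})-1/4$ for $i\in A\cap H$. Therefore
\[
\E Z\ge\frac r{2n}\Big(\frac{n-r}2-\frac n4\Big)-rD
=r\Big(\frac18-\frac r{4n}-D\Big)\ge\frac r{16}.
\]

At $\phi^A$ we have $\OPT\ge n-\max(r_u,r_p)$. Budget balance gives $W\le\sum_if_ix_i-\sum_jp_jx_j$, where $i$ ranges over users and $j$ over provers. If $H$ is the prover side, this is at most $n-r_u-Z/4$. If $H$ is the user side, feasibility gives $\sum_ix_i\le\sum_jx_j$, and so
\[
W\le\sum_i(f_i-1)x_i+\sum_j(1-p_j)x_j\le n-r_p-Z/4.
\]
Either way, the loss is at least $Z/4-|r_u-r_p|$. The variable $r_u-r_p$ is a sum of $r$ balanced signs drawn without replacement, so it has mean $0$ and variance at most $r$. Hence $w\ge r/64-\sqrt r\ge r/128$. This proves both parts. \qed

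\section{Conclusions and Future Work}

The collusion resistance proposed by Wang et al.\ is compatible with price discovery when coalitions have bounded size and dummy tasks are allowed. \stair{} attains it without hiding bids or assuming risk aversion, and its loss is optimal in order among normalized deterministic mechanisms. Profitable deviations still exist, including misreports of capacity. They can reduce the auctioneer's surplus, but not the utility of an honest trader.

\parhead{Future work}
For randomized mechanisms the optimal loss lies between orders $M^{2/3}n^{1/3}$ and $\sqrt{Mn}$, and we have not closed this gap. When the auctioneer's surplus counts as welfare, our lower bound covers only uniform-price mechanisms. Our constants are not optimized, and would need to be reduced for markets of moderate size. Coalitions that include the auctioneer or trade outside the mechanism are beyond our model.

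\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:exist}}\label{app:exist}

Since $f_q-c_q\le1$, we have $q>625M$. Let $\eps$ be the smallest power of two with $\eps^2q\ge2M$. Then $\eps\le1/16$ and
\[
6\eps<12\sqrt{2M/q}<17\sqrt{M/q}<f_q-c_q.
\]
It suffices to find a supported admissible outcome on $S_\eps$.

\parhead{The walk}
Start at $(5\eps,0)$ with $X=\{i:f_i\ge5\eps\}$ and $Y=\emptyset$. Repeatedly make the first available move among the following:
\begin{enumerate}
\item remove from $X$ one user with $f_i=\beta$;
\item add to $Y$ one prover with $p_j=\sigma$;
\item slide up $S_\eps$ to the next corner, stopping earlier if the moving price meets a bid on its side of the market.
\end{enumerate}
The walk is finite, every outcome on it is supported, and it ends with $\beta=1$ and $X=\emptyset$. At every point, either $\beta<f_q$ or $\sigma\ge f_q-6\eps>c_q$. Hence $\max(x,y)\ge q$ throughout.

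The condition on $h$ in the definition of admissibility says that $\underline z\le z\le\overline z$, where
\[
\underline z=\lambda(x)(2-\rho^++\eps/4),\qquad \overline z=\lambda(x)(2-\rho^--\eps/4).
\]
Note that $0\le\underline z\le2\lambda(x)$. At the start $y=0$ and $x\ge q$, so $z<\underline z$. At the end $x=0$ and $y\ge q$, so $z>\underline z$. Consider the first move after which $z\ge\underline z$. We show that it produces an admissible outcome.

\parhead{The volume is large enough}
Before this move $y<x+2\lambda(x)$, so $x+2\lambda(x)\ge q$. It follows that $x\ge q-2\lambda(q)\ge13q/25$. After the move $x\ge13q/25-1\ge q/2$. Thus $\eps^2x\ge M$, and $\overline z-\underline z\ge\lambda(x)\eps/2\ge3M$.

\parhead{The move does not overshoot}
Removing a user raises $z-\underline z$ by at most
\[
1+2\big(\lambda(x+1)-\lambda(x)\big)\le1+6\sqrt{M/x}\le2,
\]
where $x$ is the new count. Adding a prover raises it by at most $M$. In both cases $z\le\underline z+3M\le\overline z$ afterwards.

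A slide leaves $x$ and $z$ fixed, and changes $\underline z$ only if it ends at a corner. Let $\rho$ be the price sum at that corner. The old lower bound was $\lambda(x)(2-\rho+\eps/4)$, and $z$ is below it. The new upper bound is $\lambda(x)(2-\rho+3\eps/4)$, which is larger. So again $z\le\overline z$. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

All provers have unit capacity. Truthfulness implies that a trader who trades under two different bids, with the other bids fixed, does so at the same price. It also implies that a trader who trades still does so after raising its value or lowering its cost.

We use the product Ramsey theorem~\cite{grs}. It states that for all $m,n,N$ and every number of colors, there is an $R$ with the following property. If $|P_0|,|F_0|\ge R$ and the pairs ($m$-subset of $P_0$, $n$-subset of $F_0$) are colored, then there are $N$-element sets $P\subseteq P_0$ and $F\subseteq F_0$ on whose pairs the color is constant.

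\parhead{Homogeneous markets}
Fix an interval $I=[\alpha,\alpha+4\gamma]\subseteq[1/2,1]$. Let $P_0=\{\alpha+\gamma(2M)^{-t}:0\le t\le R\}$, and let $F_0$ be a set of $R$ points of $[\alpha+3\gamma,\alpha+4\gamma]$. An \emph{$m$-market} has provers $1,\dots,m$ with costs $p_1<\dots<p_m$ and users $1,\dots,n$ with values $f_1>\dots>f_n$. Color it by the numbers $(x,y)$ of users and provers who trade.

Take $R$ large, and apply the Ramsey theorem successively for each $m$ with $\lceil n/2\rceil\le m\le2n+M$. We obtain sets $P\subseteq P_0$ and $F\subseteq F_0$ of size $2n+M+2$ such that all $m$-markets drawn from them have the same color $(x_m,y_m)$. By support, the first $x_m$ users and the first $y_m$ provers trade.

Assume for now that $x_m\ge1$, and hence $y_m\ge1$, for every such $m$. In any of these markets, with $(x,y)=(x_m,y_m)$,
\begin{equation}\label{eq:loc}
\begin{aligned}
\sigma&\ge p&&\text{for each }p\in P\text{ with }p_y\le p<p_{y+1},\\
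\beta&\le f&&\text{for each }f\in F\text{ with }f_x\ge f>f_{x+1},
\end{aligned}
\end{equation}
where $p_{m+1}=\infty$ and $f_{n+1}=-\infty$. Indeed, prover $y$ still trades if it bids $p$, and it does so at the same price. The argument for user $x$ is symmetric.

\parhead{Step 1: for each $m$, either $x_m=n$ or $y_m=m$}
Suppose not. Choose an $m$-market that leaves unused two points $p,p'\in P$ with $p_{y+1}<p<p'<p_{y+2}$, and two points $f,f'\in F$ with $f_{x+1}<f<f'<f_x$. Then $\sigma\le p_{y+1}$ by support, and $\beta\le f$ by \eqref{eq:loc}.

Let prover $y+1$ bid $p'$ and user $x+1$ bid $f'$. The same traders trade. The new prices satisfy $\sigma'\ge p>\sigma$ by \eqref{eq:loc}, and $\beta'\ge f'>\beta$ by support. So these two bidders and prover $1$ form a profitable coalition of size $3$ that harms user $1$. This is a contradiction.

\parhead{Step 2: if $x_m<n$, $m<m'\le m+M-1$ and $x_{m'}=n$, then $y_{m'}=m'$}
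Suppose not. Choose an $m'$-market that uses neither $\bar p=\max P$ nor $\min F$. Then $\sigma\le p_{m'}$ by support, and $\beta\le\min F$ by \eqref{eq:loc}. The coalition of prover $1$ and provers $m+1,\dots,m'$ has size at most $M$. Its utility is at most $M(p_{m'}-\alpha)\le(\bar p-\alpha)/2$.

Let provers $m+1,\dots,m'$ withdraw. By Step 1, $y_m=m$, so \eqref{eq:loc} gives $\sigma'\ge\bar p$. Prover $1$ now earns at least $\bar p-p_1>(\bar p-\alpha)/2$. User $n$ is no longer served, so $\beta'\ge f_n>\beta$ and user $1$ is harmed. This is again a contradiction.

\parhead{Three alternatives}
Feasibility gives $x_{\lceil n/2\rceil}<n$. Let $m^*$ be the largest $m$ in our range with $x_m<n$. If $m^*>2n$, then Step 1 gives a market with more than $n$ dummy tasks. Otherwise Step 2 applies to $m^*+1,\dots,m^*+M-1$. Dropping the assumption $x_m\ge1$, we conclude that every interval $I$ satisfies one of the following, in markets with $n$ users and distinct bids in $I$:
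\begin{enumerate}
\item[(A)] nobody is served in some market with $\OPT\ge(n/2)\cdot2\gamma=n\gamma$;
\item[(B)] more than $n$ dummy tasks are issued in some market;
\item[(C)] for each of $M-1$ different values $m\ge n$, everyone trades in some $m$-market.
\end{enumerate}
Since $M-1\ge2$, both (B) and (C) require dummy tasks. Taking $I=[1/2,1]$, so that $\gamma=1/8$, proves the second claim of the theorem.

\parhead{Disjoint intervals use different values of $m$}
Suppose that everyone trades in an $m$-market in $I$ and in an $m$-market in $I'$, where $\max I<\min I'$. Consider the mixed market with the provers of the first and the users of the second.

We can reach it from the first market by raising the users' bids one at a time, starting with the lowest. Only that lowest bid can equal the price, so each user is being served when its bid is raised. Hence $\beta$ never changes, and the mixed market serves all users at a price $\beta\le\max I$. Symmetrically, we can reach it from the second market by lowering the provers' bids, starting with the highest. So all its provers trade at a price $\sigma\ge\min I'>\beta$. This violates budget balance.

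\parhead{Counting}
Take $L=\lceil\sqrt{n/M}\rceil\le2\sqrt{n/M}$ disjoint intervals in $[1/2,1]$, each with $\gamma=1/(16L)$. Count the auctioneer's surplus as welfare, so that welfare is the value served minus the cost incurred. Each dummy task then loses at least $1/2$.

If some interval satisfies (A), the loss is at least $n/(16L)\ge\sqrt{Mn}/32$. If some interval satisfies (B), the loss is at least $n/2$. Otherwise all intervals satisfy (C), which gives $L(M-1)$ different values $m\ge n$. One of these markets has at least $L(M-1)-1\ge LM/3$ dummy tasks, and so loses at least $\sqrt{Mn}/6$. \qed

\end{document}
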